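# A Short Convergence Proof of Stochastic DCA for the Large-sum Problem and its Application to General DC Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Le Thi, Le, Phan and Tran (2017) for stochastic DCA (Difference of Convex functions Algorithm). The main step concerns the supremum of all the affine minorants built by the algorithm. This convex function lies below both DC components, up to an additive constant, and touches both at every limit point. Any of its subgradients at such a point therefore certifies criticality. The proof needs no martingale theorem, no estimate of the distance to stored points, and no convergent subsequence of subgradients. As an application, we obtain almost sure criticality for large sums of general DC functions without strong convexity.

## 1. Introduction

This paper concerns the minimization problem

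$$\min_{x\in\mathbb{R}^m}\left\{f(x)=\frac1n\sum_{i=1}^n f_i(x)+\lambda\big[\tilde g(x)-\tilde h(x)\big]\right\},\qquad(1)$$

in which $\lambda\ge0$, each $f_i$ has an $L$-Lipschitz gradient, and $\tilde g,\tilde h:\mathbb{R}^m\to\mathbb{R}$ are convex. In group variable selection, $\tilde g(x)=\alpha\sum_j\|x_{(j)}\|_2$, and $\tilde g-\tilde h$ approximates the number of non-zero groups $x_{(j)}$. The function $\tilde h$ need not be differentiable. For the capped-$\ell_1$ penalty, for example, it equals $\sum_j\max\{\alpha\|x_{(j)}\|_2-1,0\}$.

In (Le Thi et al., 2017), the authors introduced stochastic DCA (SDCA) for (1). It stores one subgradient per term and refreshes a random batch of them at each iteration. They proved that, almost surely, the objective values converge, the steps are square summable, and all limit points are critical. Their proof applies the supermartingale convergence theorem twice, first to the error of a surrogate function and then to the distances between the iterate and the points where the stored subgradients were computed. It ends by passing to the limit along subsequences of those subgradients. In (Le Thi et al., 2020), the same argument was extended to general DC sums, with criticality obtained when every subtracted component is strongly convex.

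Closely related methods have been analyzed under more smoothness. Mairal (2015) showed for the MISO scheme that the surrogate values decrease and that the surrogate error at the iterates vanishes almost surely. He then used the smoothness of the error to obtain asymptotic stationarity. Later, Latafat et al. (2022a;b) gave simple analyses of Finito/MISO based on the sure descent of an envelope function. In their methods the linearized terms are differentiable. These results do not cover SDCA when a non-differentiable $\tilde h$ is linearized.

**Paper's contribution:** We prove the full theorem of Le Thi et al. (2017) from one telescoping inequality, one expectation, and one auxiliary convex function. The proof that the surrogate error vanishes is Mairal's argument, adapted to batches and written out in full. The bound on the steps is the usual strong convexity estimate of DCA (Pham Dinh & Le Thi, 1997).

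Our contribution is the passage from vanishing error directly to criticality, with no smoothness. It makes the second supermartingale argument and the extraction of subgradients unnecessary. The auxiliary function is a limiting form of the cutting-plane model of Kelley (1960). We know of no earlier use of it as a common minorant of the two DC components.

Section 2 states and proves the theorem and compares the proof with earlier ones. Section 3 applies the argument to general DC sums, and Section 4 gives our conclusions.

## 2. Convergence of stochastic DCA via a common minorant

### 2.1. Outline of the convex analysis used

A vector $v$ is a *subgradient* of a convex function $\theta$ at $z$, written $v\in\partial\theta(z)$, if $\theta(z)$ is finite and $\theta(x)\ge\theta(z)+\langle v,x-z\rangle$ for all $x$. For convex $g$ and $h$, a point $x^*$ is *critical* for $g-h$ if $\partial g(x^*)\cap\partial h(x^*)\neq\emptyset$.

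For $\rho\ge0$, we call $\theta$ *$\rho$-convex* if $\theta-\frac\rho2\|\cdot\|^2$ is convex, that is, if

$$\theta\big(tx+(1-t)z\big)\le t\theta(x)+(1-t)\theta(z)-\frac\rho2t(1-t)\|x-z\|^2\qquad(2)$$

for all $x,z$ and $0<t<1$. It is *strongly convex* if this holds for some $\rho>0$. We use two textbook facts.

(i) A convex function $\mathbb{R}^m\to\mathbb{R}$ is continuous and has a subgradient at every point (Rockafellar, 1970, Corollary 10.1.1 and Theorem 23.4).

(ii) If $z$ minimizes a $\rho$-convex function $\theta$, then $\theta(x)\ge\theta(z)+\frac\rho2\|x-z\|^2$ for all $x$. To see this, bound the left side of (2) below by $\theta(z)$, rearrange, divide by $t$ and let $t\to0$.

### 2.2. Stochastic DCA for the problem (1) and its convergence

Fix $\rho>L$ and write $f=g-h$, where

$$g=\frac\rho2\|\cdot\|^2+\lambda\tilde g,\qquad h=\frac1n\sum_{i=1}^nh_i,\qquad h_i=\frac\rho2\|\cdot\|^2-f_i+\lambda\tilde h.$$

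The function $g$ is $\rho$-convex. Each $h_i$ is convex, because $x\mapsto\rho x-\nabla f_i(x)$ is monotone. The method of Le Thi et al. (2017) is the following.

**Algorithm 1** SDCA

> **Initialization:** Take $x^0\in\mathbb{R}^m$ and $s_0=\{1,\dots,n\}$.
>
> **For** $l=0,1,2,\dots$
>
> 1. For $i\in s_l$, pick $v_i^l\in\partial h_i(x^l)$. For $i\notin s_l$, put $v_i^l=v_i^{l-1}$.
> 2. Let $x^{l+1}$ minimize $g(x)-\big\langle\frac1n\sum_{i=1}^n v_i^l,x\big\rangle$.
> 3. Draw a batch $s_{l+1}\subset\{1,\dots,n\}$.

For the group penalty, step 2 is the groupwise soft-thresholding formula of that paper. Each batch $s_l$, $l\ge1$, is uniform among the subsets of a fixed size $b\ge1$ and independent of everything computed before it is drawn. Subgradients are chosen measurably. The initial data $x^0,v_i^0$ are fixed; if they are random, condition on them.

**Theorem 1** (Le Thi et al., 2017). *Suppose that $\alpha^*=\inf f>-\infty$, and let $\{x^l\}$ be generated by SDCA. With probability one:*

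*a) the sequence $\{f(x^l)\}$ converges;*

*b) $\sum_{l=1}^\infty\|x^l-x^{l-1}\|^2<\infty$, and hence $\|x^l-x^{l-1}\|\to0$;*

*c) all limit points of $\{x^l\}$ are critical for $f=g-h$.*

*Proof.* Attach to each stored subgradient its affine minorant:

$$a_i^l(x)=\begin{cases}h_i(x^l)+\langle v_i^l,x-x^l\rangle&\text{if }i\in s_l,\\ a_i^{l-1}(x)&\text{if }i\notin s_l,\end{cases}\qquad a^l=\frac1n\sum_{i=1}^na_i^l.$$

Then $a_i^l\le h_i$, and $x^{l+1}$ minimizes $g-a^l$. For $l\ge1$, define the errors $e_i^l=h_i(x^l)-a_i^{l-1}(x^l)\ge0$, their mean $e^l=\frac1n\sum_ie_i^l$, and

$$c_l=\min\,(g-a^{l-1})=g(x^l)-a^{l-1}(x^l)=f(x^l)+e^l\ge\alpha^*.\qquad(3)$$

Put also $e_i^0=0$, $c_0=f(x^0)$ and $\Delta=f(x^0)-\alpha^*$.

a) Refreshing the index $i$ raises its minorant at $x^l$ by $e_i^l$. Hence $(g-a^l)(x^l)=c_l-\frac1n\sum_{i\in s_l}e_i^l$, which is also true for $l=0$. Applying (ii) to $g-a^l$ gives

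$$\frac1n\sum_{i\in s_l}e_i^l+\frac\rho2\|x^{l+1}-x^l\|^2\le c_l-c_{l+1}\qquad(l\ge0).\qquad(4)$$

So $c_l$ decreases to a limit $c\ge\alpha^*$, and the left sides of (4) sum to at most $\Delta$.

For $l\ge1$, the error $e_i^l$ is determined before $s_l$ is drawn, and $i\in s_l$ with probability $b/n$. All terms being non-negative, we may exchange sums and expectations:

$$\frac bn\,\mathbb{E}\sum_{l\ge1}e^l=\mathbb{E}\sum_{l\ge1}\frac1n\sum_{i\in s_l}e_i^l\le\Delta.\qquad(5)$$

Thus $e^l\to0$ almost surely, and then $f(x^l)=c_l-e^l\to c$.

b) Summing (4) gives $\sum_{l\ge1}\|x^l-x^{l-1}\|^2\le2\Delta/\rho$.

c) Fix any run in which $e^l\to0$, and let

$$\varphi=\sup_{l\ge0}a^l.$$

For every $l$ we have $a^l\le h$ and, by (3), $a^l\le g-c_{l+1}\le g-c$. Therefore $\varphi$ is a finite convex function with

$$\varphi\le h\qquad\text{and}\qquad\varphi\le g-c.\qquad(6)$$

Since $\varphi\ge a^{l-1}$, both inequalities become tight along the iterates:

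$$0\le(h-\varphi)(x^l)\le e^l\to0,\qquad0\le(g-c-\varphi)(x^l)\le c_l-c\to0.\qquad(7)$$

By continuity, $h(x^*)=\varphi(x^*)=g(x^*)-c$ at every limit point $x^*$. By (i), there is some $v\in\partial\varphi(x^*)$. The affine function $\varphi(x^*)+\langle v,\cdot-x^*\rangle$ lies below $h$ and $g-c$ by (6), and it equals both at $x^*$. Hence $v\in\partial g(x^*)\cap\partial h(x^*)$. $\square$

**Remark 1.** Le Thi et al. (2017) end their proof with criticality in a different form. Write $F=\frac1n\sum_if_i$. Subdifferentials of finite convex functions add (Rockafellar, 1970, Theorem 23.8), so the vector $y^*=v-\rho x^*+\nabla F(x^*)$ satisfies

$$y^*\in\big[\nabla F(x^*)+\partial(\lambda\tilde g)(x^*)\big]\cap\partial(\lambda\tilde h)(x^*).$$

This is their condition (17).

**Remark 2.** The bound in b) holds for every sequence of batches, random or not. The proof also uses only the convexity of the $h_i$, so it allows $\rho=L>0$.

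### 2.3. Comparison with earlier proofs

Table 1 lists the ingredients of each argument. Of the earlier proofs in the table, only those of Le Thi et al. cover Theorem 1 in full. They too establish $\sum_le^l<\infty$, and their parts b) and c) follow that point. Here those two parts are replaced by the quadratic term in (4) and the relations (6) and (7).

*Table 1.* Ingredients of the convergence proofs under random sampling.

| | Le Thi et al. (2017; 2020) | Mairal (2015) | Latafat et al. (2022a) | This paper |
|---|---|---|---|---|
| Allows linearizing a non-differentiable $\tilde h$ | yes | no | no | yes |
| Supermartingale theorem | twice | no | once | no |
| Distances to stored points | yes | no | yes | no |
| Source of criticality | subsequences of subgradients and a closed graph | smoothness of the error | limit in the forward-backward map | one subgradient of $\varphi$ |

## 3. Application to Large Sums of General DC Functions

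Now let $g:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ be any proper, lower semicontinuous convex function. Let $h_1,\dots,h_n:\mathbb{R}^m\to\mathbb{R}$ be convex with mean $h$, and put $f=g-h$. This setting allows convex constraints and non-smooth losses. We assume that Algorithm 1 is well defined, meaning that step 2 always has a solution, chosen measurably.

For this setting, Theorem 1 of (Le Thi et al., 2020) gives a) in general, and gives b) and c) when every $h_i$ is strongly convex. Without some such hypothesis, the distances to the stored points need not vanish. For instance, if $g$ is the indicator function of $[0,1]$ and all $h_i=0$, the iterates may alternate between $0$ and $1$. Our proof never uses these distances, so it removes the hypothesis from c). It also weakens the hypothesis in b).

**Theorem 2.** *Suppose that $\alpha^*=\inf f>-\infty$. Suppose also that, for some $p>0$ and all $l\ge1$, each index belongs to $s_l$ with conditional probability at least $p$ given the past. With probability one:*

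*a) the sequence $\{f(x^l)\}$ converges to a finite limit $c$;*

*b) if $g$ or $h$ is strongly convex, then $\sum_{l=1}^\infty\|x^l-x^{l-1}\|^2<\infty$;*

*c) every limit point $x^*$ of $\{x^l\}$ is critical for $g-h$ and satisfies $f(x^*)=c$.*

*Proof.* We keep the notation of the previous proof. Since $g(x^0)$ may be infinite, we start from $l=1$ and put $\Delta=c_1-\alpha^*$, a finite constant. For $l\ge1$, relation (3) holds, and so does (4) for any $\rho\ge0$ such that $g$ is $\rho$-convex.

a) The sampling hypothesis gives $p\,\mathbb{E}\,e_i^l\le\mathbb{E}[\mathbf{1}_{\{i\in s_l\}}e_i^l]$. So (5) becomes $p\,\mathbb{E}\sum_{l\ge1}e^l\le\Delta$. Almost surely, $\sum_le^l<\infty$ and $f(x^l)=c_l-e^l\to c$.

b) If $g$ is strongly convex, sum (4). If $h$ is $\sigma$-convex with $\sigma>0$, then so is the non-negative function $h-a^l$. This function equals $e^{l+1}$ at $x^{l+1}$, and it equals $\frac1n\sum_{i\notin s_l}e_i^l\le e^l$ at $x^l$. Inequality (2) with $t=\frac12$ yields

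$$\frac\sigma8\|x^{l+1}-x^l\|^2\le\frac{e^l+e^{l+1}}2,$$

and the right side is almost surely summable.

c) Relations (6) and (7) are unchanged. The function $h-\varphi$ is continuous and $g-c-\varphi$ is lower semicontinuous. Both are non-negative, so by (7) both vanish at $x^*$. Thus $f(x^*)=c$, and as before $\emptyset\ne\partial\varphi(x^*)\subset\partial g(x^*)\cap\partial h(x^*)$. $\square$

## 4. Conclusions

We have proved the convergence theorem of SDCA from a single descent inequality and two elementary facts about convex functions. Randomness is used only to show that the error of the stored minorants vanishes along the iterates. After that, the supremum of the minorants supplies a common subgradient of the two DC components at every limit point. The same argument bounds the sum of squared steps for every choice of batches, and it gives criticality for general DC sums with neither smoothness nor strong convexity.
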